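\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\SSS}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}

\begin{document}
\title{A Short Proof that Opponent Agnostic Values of\\ Multi-State Games Are Enforceable with Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a finite discounted game with deterministic transitions, a strategy is autocratic if it fixes the expected total utility whatever the opponent does. It is opponent agnostic if, in addition, the expected future utility after each of its moves is unaffected by the opponent's simultaneous move. Palasciano's theorem states that any value fixed by such a strategy can be fixed using memory of the last $L+1$ rounds, where $L$ is the length of the longest path of cornered states. We derive this from two elementary lemmas by the method of self-generation, with no value iteration, graph pruning, or compactness of the strategy space. The proof also bounds the memory by the number of states. An example shows that both bounds are attained.
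\end{abstract}

\section{Introduction}

When two players meet repeatedly, each can answer the other's past behaviour. This gives a single player a surprising amount of power. Press and Dyson \cite{PD} found that in the repeated Prisoner's Dilemma, one round of memory lets a player impose a linear relation on the two expected payoffs. McAvoy and Hauert \cite{MH} carried the idea over to discounted games with general action spaces under the name \textbf{autocratic strategies}, and gave conditions under which two actions are enough.

In \cite{Pal}, Palasciano considers games which move deterministically among finitely many states. Here the player may have to wait several rounds for a chance to offset the opponent's move, so one round of memory no longer suffices. The main result of that paper, \cite[Theorem 3.1]{Pal}, bounds the memory needed for the class of opponent agnostic values. Our purpose is to give a short proof of it.

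More recent work treats neighbouring questions. For discounted games with one state, Dimou and McAvoy \cite{DM} show that any enforceable relation can be enforced by a two-point reactive learning strategy, which carries its own previous mixed action from round to round. Ueda \cite{Ueda} studies undiscounted games with deterministic transitions, using strategies driven by a cumulative total or by an internal state. These results concern other settings and other notions of memory, and we know of no proof of Palasciano's theorem besides the original.

Our method comes from the theory of equilibrium payoffs. The two lemmas below are analogues of the self-generation and factorization arguments of Abreu, Pearce and Stacchetti \cite{APS}. Such arguments were applied to strategies that keep an opponent indifferent by Ely, H\"orner and Olszewski \cite{EHO}. The two-action strategy we use is essentially the one in \cite{Pal}. We borrow these ideas, but assume no result from any of these papers.

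\subsection{Description of the Results}

Consider a finite game with deterministic transitions and discount factor $0<\lambda<1$. Let $\V_s$ be the set of values enforced from state $s$ by opponent agnostic strategies. Theorem \ref{main} shows that each nonempty $\V_s$ is a compact interval, whose endpoints are enforced by opening with certain extremal actions $x_s^-$ and $x_s^+$. The state is cornered when the endpoints differ but the two actions agree. If $L$ is the largest number of states on a path of cornered states, then every value in $\V_s$ is enforced by a memory-$(L+1)$ strategy.

This is \cite[Theorem 3.1]{Pal}. We obtain in addition that $L+1$ is at most the number of states, and Example \ref{tft} shows that neither bound can be lowered in general. The fixed point equations for the endpoints, on which the original proof rests, come out afterwards as Corollary \ref{fpe}.

\subsection{Outline of the Proofs}

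The proof in \cite{Pal} first determines the enforceable values. This involves a general criterion for autocratic strategies, monotone iterations from above and below, a study of unenforceable and excludable values, compactness of the strategy space, a uniqueness theorem, and repeated pruning of the game graph. The strategy is then built from the endpoints so obtained.

The simplification is that the endpoints never need to be computed. The strategy uses just one property of them: each endpoint has an action after which, whatever the opponent plays, the amount still owed lies in the interval of the next state. Lemma \ref{suff} builds the strategy from any family of intervals with this property. Lemma \ref{nec} finds such a family containing all the opponent agnostic values, by inspecting only the first round of play.

The memory bound holds because the amount owed is reset at each uncornered state. Such states must recur, since the intervals strictly widen along a path of cornered states.

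\section{Game Theoretical Background and Notation}

\subsection{Multi-State Games}

A \textbf{finite multi-state game} has a finite set of states $\SSS$. In state $s$ the \textbf{autocrat} and the \textbf{opponent} simultaneously choose actions $x$ and $y$ from finite nonempty sets $\X_s$ and $\Y_s$. The round yields a real utility $U(x,y;s)$ and leads to the state $T(x,y;s)$. Play continues with probability $\lambda\in(0,1)$, so round $n$ has weight $\lambda^n$ in expectation. We work directly with these weights and with the rescaled utility $U_\lambda=(1-\lambda)U$.

A \textbf{history} $h=(s_0,a_0,\dots,s_{n-1},a_{n-1},s_n)$ lists the states and joint actions $a_k=(x_k,y_k)$ of the first $n$ rounds, followed by the current state. Its extension by the joint action $(x,y)$ is written $hxy$. Behavioural strategies $\p$ and $\q$ of the autocrat and opponent assign distributions $p(\cdot|h)$ on $\X_{s_n}$ and $q(\cdot|h)$ on $\Y_{s_n}$, which are sampled independently. A history is \textbf{accessible} for $\p$ if $\p$ gave positive probability to each of the autocrat's actions along it.

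The strategy $\p$ has \textbf{memory $k$} if $p(\cdot|h)=p(\cdot|h')$ whenever $h$ and $h'$ have at least $k$ rounds, agree in the states and actions of their last $k$ rounds, and end in the same state.

When play resumes from $h$ under $\p$ and $\q$, the expected future utility is
\[
W(h)=\E\sum_{k\ge n}\lambda^{k-n}U_\lambda(x_k,y_k;s_k).
\]
Thus $|W|\le\max|U|$. Splitting off the first term gives, for $h$ ending in $s$,
\begin{equation}\label{bellman}
W(h)=\sum_{x,y}p(x|h)\,q(y|h)\,\Phi(x,y;h),\qquad
\Phi(x,y;h):=U_\lambda(x,y;s)+\lambda W(hxy).
\end{equation}

\begin{defn}
The strategy $\p$ \textbf{enforces} $v$ from $s_0$ if $W(s_0)=v$ for every $\q$. Such a strategy is \textbf{opponent agnostic} if, for every $\q$, the number $\Phi(x,y;h)$ is independent of $y$ whenever $h$ is accessible and $p(x|h)>0$. We write $\V_s$ for the set of values enforced from $s$ by opponent agnostic strategies.
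\end{defn}

\noindent The elements of $\V_s$ are called opposition agnostic values in \cite[Theorem 3.1]{Pal}.

\section{Enforceable Values and Strategies}

\subsection{Autocratic Strategies}

For a family $J=(J_s)_{s\in\SSS}$ of sets of real numbers, let
\begin{equation}\label{I}
I^J_s(x):=\bigcap_{y\in\Y_s}\Big(U_\lambda(x,y;s)+\lambda J_{T(x,y;s)}\Big).
\end{equation}
These are the amounts the autocrat can promise on playing $x$, if the remainder is to lie in $J$ for every $y$. We count the empty set as a compact interval. If all the $J_s$ are compact intervals, then so is $I_s^J(x)$.

\begin{defn}
A family $J$ of compact intervals is \textbf{self-generating} if for each nonempty $J_s=[m_s,M_s]$ there are \textbf{extremal actions} $x_s^-,x_s^+\in\X_s$ with
\[
m_s\in I_s^J(x_s^-)\qquad\text{and}\qquad M_s\in I_s^J(x_s^+).
\]
Given a choice of these actions, $s$ is \textbf{cornered} if $x_s^-=x_s^+$ and $m_s<M_s$. A \textbf{path of cornered states} of length $l$ is a sequence $s_1,\dots,s_l$ of cornered states such that, for $i<l$, we have $s_{i+1}=T(x_{s_i}^+,y_i;s_i)$ for some $y_i$. We let $L$ be the supremum of these lengths, or $0$ if no state is cornered.
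\end{defn}

\begin{theorem}[Finite memory]\label{main}
In a finite multi-state game, $\V$ is a self-generating family of compact intervals. For any choice of its extremal actions we have $L+1\le|\SSS|$, and every $v\in\V_{s_0}$ is enforced from $s_0$ by an opponent agnostic strategy with memory $L+1$.
\end{theorem}

\begin{rem}
The proof in \cite{Pal} treats every state with $x_s^-=x_s^+$ as cornered. Our $L$ is therefore no larger than the one used there, and Theorem \ref{main} implies the bound stated there. The extra condition $m_s<M_s$ is what makes $L$ finite. Without it, a game with one state and one joint action would have a cornered loop.
\end{rem}

The theorem follows from the next two lemmas.

\begin{lem}[Sufficient direction]\label{suff}
Let $J$ be self-generating, with any choice of extremal actions. Then $L+1\le|\SSS|$, and every $v\in J_{s_0}$ is enforced from $s_0$ by an opponent agnostic strategy with memory $L+1$.
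\end{lem}

\begin{proof}
\emph{The strategy.} At each accessible history $h$, ending in $s$, the autocrat holds a target $v(h)\in J_s$. Initially $v(s_0)=v$. The autocrat chooses an action $x$ and a promise $z(h,x)$ as follows.
\begin{itemize}
\item If $x_s^-\ne x_s^+$ and $m_s<M_s$, play $x_s^+$ with probability $(v(h)-m_s)/(M_s-m_s)$ and $x_s^-$ otherwise. Set $z(h,x_s^+)=M_s$ and $z(h,x_s^-)=m_s$.
\item In any other state, play $x_s^+$ and set $z(h,x_s^+)=v(h)$.
\end{itemize}
In the second case the interval $I_s^J(x_s^+)$ contains both $m_s$ and $M_s$, and hence $v(h)$. So in both cases $z(h,x)\in I_s^J(x)$, and the promises average to $v(h)$. By \eqref{I}, each $y$ then determines a new target $v(hxy)\in J_{T(x,y;s)}$ such that
\begin{equation}\label{promise}
v(h)=\sum_x p(x|h)\,z(h,x),\qquad z(h,x)=U_\lambda(x,y;s)+\lambda v(hxy).
\end{equation}

\emph{The value.} Fix $\q$. Subtracting \eqref{promise} from \eqref{bellman} gives
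\[
W(h)-v(h)=\lambda\sum_{x,y}p(x|h)\,q(y|h)\,\big[W(hxy)-v(hxy)\big].
\]
The supremum of $|W(h)-v(h)|$ over accessible histories is finite and at most $\lambda$ times itself, so it is zero. Thus $W(s_0)=v$, and $\Phi(x,y;h)=z(h,x)$ is independent of $y$.

\emph{The memory.} If $s$ is cornered and $t=T(x_s^+,y;s)$, then $J_s\subset U_\lambda(x_s^+,y;s)+\lambda J_t$. Hence
\[
0<M_s-m_s\le\lambda(M_t-m_t)<M_t-m_t.
\]
The states on a path of cornered states, together with one such successor of its last state, are therefore distinct. This gives $L+1\le|\SSS|$.

Each new target is a function of the old target and the round's $(s,x,y)$. If $s$ is not cornered, the old target is not needed, because the promise is an endpoint of $J_s$ determined by $s$ and $x$. Any $L+1$ consecutive rounds of an accessible history include such a round. So the last $L+1$ rounds determine the current target and state, and hence $p(\cdot|h)$. At an inaccessible history, copy the move of an accessible one with the same last $L+1$ rounds, or play a fixed action of the current state if there is none. The resulting strategy has memory $L+1$.
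\end{proof}

\begin{lem}[Necessary direction]\label{nec}
There is a self-generating family $J$ with $\V_s\subset J_s$ for all $s$.
\end{lem}

\begin{proof}
Let $C_s$ be the smallest compact interval containing the bounded set $\V_s$, and put
\begin{equation}\label{hull}
J_s:=\operatorname{conv}\bigcup_{x\in\X_s}I_s^C(x).
\end{equation}
As $\X_s$ is finite, $J_s$ is a compact interval and each of its endpoints lies in some $I_s^C(x)$. It is enough to show that $\V_s\subset J_s$ for all $s$. For then $C_s\subset J_s$, so $I_s^C(x)\subset I_s^J(x)$, and $J$ is self-generating.

Let an opponent agnostic $\p$ enforce $v$ from $s$. If the opponent opens with $y$, then \eqref{bellman} reads
\[
v=\sum_x p(x|s)\big[U_\lambda(x,y;s)+\lambda W(sxy)\big].
\]
The opponent can change their play after one opening $(x,y)$ without affecting the other terms. So if $p(x|s)>0$, then $W(sxy)$ is the same for all $\q$. That is, the continuation of $\p$ enforces $W(sxy)$ from $T(x,y;s)$. This continuation is opponent agnostic, since its accessible histories become accessible for $\p$ when prefixed by the opening round. Hence $W(sxy)\in C_{T(x,y;s)}$ for every $y$.

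The bracket above is $\Phi(x,y;s)$, which does not depend on $y$ when $p(x|s)>0$. It therefore lies in $I_s^C(x)$, and the average $v$ lies in $J_s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The family $J$ of Lemma \ref{nec} contains $\V$, and by Lemma \ref{suff} it is contained in $\V$. So $\V=J$, and Lemma \ref{suff} applies to $\V$.
\end{proof}

\subsection{The Characterization of Enforceable Values}

The proof of the main theorem is now complete. We next recover the fixed point equations of \cite{Pal}, which also shows that the extremal actions used there are extremal in our sense.

A \textbf{pruned subgraph} consists of a set $\SSS'\subset\SSS$ and nonempty sets $\X_s'\subset\X_s$ for $s\in\SSS'$, such that $T(x,y;s)\in\SSS'$ whenever $x\in\X_s'$ and $y\in\Y_s$. For real vectors $m$ and $M$ indexed by $\SSS'$, write
\[
\ell_s(x)=\max_{y}\big\{U_\lambda(x,y;s)+\lambda m_{T(x,y;s)}\big\},\qquad
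r_s(x)=\min_{y}\big\{U_\lambda(x,y;s)+\lambda M_{T(x,y;s)}\big\}.
\]
The equations
\begin{equation}\label{fixed}
m_s=\min_{x\in\X_s'}\ell_s(x),\qquad M_s=\max_{x\in\X_s'}r_s(x)\qquad(s\in\SSS')
\end{equation}
have exactly one solution, since their right sides are $\lambda$-contractions in the maximum norm, as in Shapley's argument \cite{Sha}. Call the subgraph \textbf{admissible} if, in each state, some minimizer and some maximizer in \eqref{fixed} satisfy $\ell_s(x)\le r_s(x)$.

\begin{cor}[Fixed point equations]\label{fpe}
On any admissible subgraph of a finite multi-state game, the solution of \eqref{fixed} satisfies $[m_s,M_s]\subset\V_s$. The subgraph
\[
\SSS^f=\{s:\V_s\ne\emptyset\},\qquad \X_s^f=\{x:I_s^\V(x)\ne\emptyset\}
\]
is admissible, and on it $[m_s,M_s]=\V_s$. Its minimizers and maximizers in \eqref{fixed} are exactly the possible choices of $x_s^-$ and $x_s^+$ for $\V$.
\end{cor}

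\begin{proof}
On an admissible subgraph, the given minimizer shows that $m_s=\ell_s(x)\le r_s(x)\le M_s$. Put $J_s=[m_s,M_s]$ on $\SSS'$ and $J_s=\emptyset$ elsewhere. For $x\in\X_s'$ we have $I_s^J(x)=\{z:\ell_s(x)\le z\le r_s(x)\}$. So $J$ is self-generating, and Lemma \ref{suff} gives $J_s\subset\V_s$.

In \eqref{hull} we now know that $C=J=\V$. Thus $(\SSS^f,\X^f)$ is a pruned subgraph. Taking $m$ and $M$ to be the endpoints of $\V$, each $\V_s$ is the convex hull of the nonempty intervals $[\ell_s(x),r_s(x)]$ with $x\in\X_s^f$. Comparing endpoints proves the remaining claims.
\end{proof}

\subsection{Examples}

Memory $L+1$ is not necessary in every game. If there is one state and the opponent has one action, constant mixed actions enforce all the values. The bound is, however, exact in the worst case.

\begin{exmp}[Delayed tit-for-tat]\label{tft}
We use a cycle of states, as in \cite[Example 3.1]{Pal}, with utilities chosen to make the lower bound immediate. Fix $n\ge0$ and put $\mu=\lambda^{n+1}$. Play runs around $c_0\to c_1\to\dots\to c_n\to c_0$. At $c_0$ both players choose from $\{0,1\}$ and $U=x-\mu y$. Elsewhere each has one action and $U=0$.

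Start at $c_0$, and let $x_k$ and $y_k$ now denote the actions on visit number $k\ge0$ to $c_0$. The rescaled discounted total is
\begin{equation}\label{total}
(1-\lambda)\Big[x_0+\sum_{k\ge0}\mu^{k+1}(x_{k+1}-y_k)\Big].
\end{equation}
Randomizing $x_0$ and then playing $x_{k+1}=y_k$ enforces any value in $[0,1-\lambda]$. This strategy is opponent agnostic, as $\Phi=(1-\lambda)x$ at $c_0$. The constant opponents $y\equiv0$ and $y\equiv1$ rule out all other values. So $\V_{c_0}=[0,1-\lambda]$, and $\V_{c_i}=\lambda^{n+1-i}\V_{c_0}$ for $1\le i\le n$. By \eqref{I}, $I^\V_{c_0}(x)=\{(1-\lambda)x\}$. The cornered states are thus $c_1,\dots,c_n$, and $L+1=n+1=|\SSS|$.

Now let any strategy enforce $0$. Against $y\equiv0$, all terms of \eqref{total} are nonnegative, so $x_0=x_1=0$ almost surely. Against $y\equiv1$ we still have $x_0=0$, and all other terms are nonpositive, so $x_1=1$ almost surely. In round $n+1$ the autocrat must therefore distinguish two histories which differ only in round $0$. Memory $L$ does not suffice.
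\end{exmp}

\begin{exmp}[The meaning of cornered]
One might hope to count only the states with $|\X_s^f|=1$ as cornered. To see that this fails, take $n\ge1$ above. For $1\le i\le n$, give the autocrat a second action at $c_i$, with utility $\lambda^{n+1-i}/2$. It leads to an absorbing state where the autocrat has two actions and $U=0$. Now $|\X_s^f|=2$ in every state.

Using a new action after visit $k$ amounts to setting $x_{k+1}=1/2$ in \eqref{total} and deleting the later terms. The same sign argument shows that enforcing $0$ still forces $x_1=y_0$, and so needs memory $n+1$. Thus the hypothesis $|\X_s'|\ge2$ in the memory-$1$ result \cite[Theorem 3.4]{Pal} has to be understood as $x_s^-\ne x_s^+$, the condition used in its proof.
\end{exmp}

\begin{thebibliography}{9}

\bibitem{APS}
D.~Abreu, D.~Pearce, and E.~Stacchetti.
Toward a theory of discounted repeated games with imperfect monitoring.
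\emph{Econometrica}, 58(5):1041--1063, 1990.

\bibitem{DM}
N.~Dimou and A.~McAvoy.
Expectation-enforcing strategies for repeated games.
arXiv:2511.19828, 2025.

\bibitem{EHO}
J.~C. Ely, J.~H\"orner, and W.~Olszewski.
Belief-free equilibria in repeated games.
\emph{Econometrica}, 73(2):377--415, 2005.

\bibitem{MH}
A.~McAvoy and C.~Hauert.
Autocratic strategies for iterated games with arbitrary action spaces.
\emph{Proceedings of the National Academy of Sciences}, 113(13):3573--3578, 2016.

\bibitem{Pal}
M.~Palasciano.
Autocratic strategies of multi-state games.
arXiv:2012.14566, 2020.

\bibitem{PD}
W.~H. Press and F.~J. Dyson.
Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent.
\emph{Proceedings of the National Academy of Sciences}, 109(26):10409--10413, 2012.

\bibitem{Sha}
L.~S. Shapley.
Stochastic games.
\emph{Proceedings of the National Academy of Sciences}, 39(10):1095--1100, 1953.

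\bibitem{Ueda}
M.~Ueda.
Feedback autocratic strategies in stochastic games.
arXiv:2610.36683, 2026.

\end{thebibliography}
\end{document}
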